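# Sequential Kernel Goodness-of-fit Testing without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential goodness-of-fit tests based on Stein's method require independent observations, although the samples to be checked often come from a Markov chain. We remove this requirement and attain the best possible growth rate. Our null hypothesis contains every Markov chain with the target marginal and a given spectral gap, including irreversible, inhomogeneous and partially observed chains. A Ville-type inequality for this class gives an explicit kernel Stein test that needs no bound on the score. Its rate is exactly the best that can be guaranteed from the marginal of the alternative. A non-explicit extension is optimal simultaneously against every stationary ergodic alternative whose marginal has finite relative entropy. Near the null, explicit bets are already optimal to first order against independent data and uniformly contracting Markov chains.

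## 1. Introduction

A goodness-of-fit test decides whether observations follow a target distribution $p$. If the normalizing constant of $p$ is unknown, one can use the Stein operator $T_pg=\langle\nabla\log p,g\rangle+\nabla\cdot g$ (Gorham & Mackey, 2015). Taking $g$ in a reproducing kernel Hilbert space gives the kernel Stein discrepancy (KSD) (Chwialkowski et al., 2016; Liu et al., 2016).

Zhou & Liu (2024) turned the KSD into a sequential test, which rejects when a bettor's wealth $\mathcal K_t$ reaches $1/\alpha$. Their Theorem 2.5 assumes i.i.d. data, a bounded score and a suitably bounded universal kernel. It gives level $\alpha$ and, for data drawn from $q\ne p$,

$$\liminf_{t\to\infty}\frac{\log\mathcal K_t}{t}\ge \frac{\mathbb E_qf}{4}\left(\frac{\mathbb E_qf}{\mathbb E_qf^2}\wedge1\right)\quad\text{a.s.},\tag{1}$$

where $f$ is their oracle payoff, with $|f|\le1$ and $\mathbb E_pf=0$. We drop independence under both hypotheses, drop the score bound, and replace (1) by an optimal rate.

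**Problem Setup.** Call a Markov chain $(Y_t)$ on standard Borel spaces a *$\rho$-chain* if

$$\operatorname{Cov}(\phi(Y_t),\chi(Y_{t+1}))\le\rho\,\operatorname{sd}(\phi(Y_t))\operatorname{sd}(\chi(Y_{t+1}))$$

for all $t$ and all square-integrable $\phi,\chi$. For a stationary chain, this says that the absolute spectral gap is at least $1-\rho$. Given $\rho\in[0,1)$ and observations in $\mathbb R^d$, we test

- $H_0(\rho)$: for some $\rho$-chain, each $Z_t$ is a function of $Y_t$ and has law $p$;
- $H_1$: $(Z_t)$ is stationary and ergodic, with law $Q$ and marginal $q\neq p$.

The chain and its state space are unknown. The i.i.d. null is $H_0(0)$. A nonnegative process $\mathcal K_t=\mathcal K_t(Z_1,\dots,Z_t)$ is *valid* if

$$P(\exists t:\mathcal K_t\ge1/\alpha)\le\alpha\quad\text{for all }P\in H_0(\rho),\ \alpha\in(0,1).$$

When $q\ll p$, we write $\ell=dq/dp$.

**Limitations of Tests for Independent Data.** The *lazy chain* keeps its state with probability $\rho$ and otherwise redraws it from $p$. It belongs to $H_0(\rho)$, but a payoff with $\mathbb E_pf=0$ has conditional mean $\rho f(Z_{t-1})$. The usual martingale argument therefore fails. Thinning does not restore it, because a thinned lazy chain is again lazy.

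### 1.1. Related Work

Martinez-Taboada & Ramdas (2025) allow unbounded Stein kernels and prove a rate of the same type as (1). They assume independence and point out the difficulty with MCMC output. Dombowsky et al. (2026) construct e-values for unnormalized models by simulation. Chwialkowski et al. (2016) allow dependence in a batch test with asymptotic level.

Optimal rates for i.i.d. nulls are studied by Ram & Ramdas (2026a,b), Ramdas (2026) and Degenne & Serré (2026), so our contribution concerns dependent data. The closest result there is that of Sethi et al. (2026), who give optimal sequential tests for fully observed, homogeneous chains on a finite state space. Gyori & Paulin (2014) test a single stationary mean.

Several ideas are borrowed:

- The extremal role of the lazy chain is due to León & Perron (2004); see also Miasojedow (2014) and Fan et al. (2021). The fixed-time part of Theorem 2.2 reformulates their operator bound, and $D_\rho$ below is the Donsker–Varadhan (1975) rate function of that chain.
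- Combining weak compactness with countably many bets follows Ram & Ramdas (2026a).
- Lemma A.2 uses nested conditional laws (Hoover & Keisler, 1984), and Lemma A.3 adapts the filling scheme of Chacon & Ornstein (1960).
- Blocks separated by pauses go back to Bernstein. The perturbation in Theorem 3.2 comes from efficiency theory (Greenwood & Wefelmeyer, 1995).

## 2. Sequential Kernel Goodness-of-fit Testing under Dependence

**Assumption 2.1.** The density $p$ is positive and continuously differentiable on $\mathbb R^d$.

This is assumed throughout.

**Payoff Functions.** Let $k$ be a compactly supported, positive definite $C^2$ function with positive integral (Wendland, 1995). Let $\mathcal D$ be the countable set of functions $T_pg$ with

$$g(x)=\sum_{j=1}^J a_j\,k\big((x-x_j)/\sigma_j\big),\qquad a_j,x_j\in\mathbb Q^d,\quad\sigma_j\in\mathbb Q_{>0}.$$

Every $f\in\mathcal D$ is bounded and satisfies $\mathbb E_pf=\int\nabla\cdot(pg)=0$.

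**Correction for Dependence.** For $\lambda\in[0,1)$, define

$$w_\lambda(r)=\frac{r}{1-\lambda+\lambda r},\qquad\psi_\lambda=\log w_\lambda,\qquad s_{\lambda,R}=\sqrt{1-\lambda+\lambda R}-\sqrt{\lambda R}.$$

**Theorem 2.2.** *Let $(V_i)$ be a $\lambda$-chain, and let $r_i=r_i(V_i)\in[0,R]$ satisfy $\mathbb Er_i\le1$. Put $\Pi_n=\prod_{i\le n}w_\lambda(r_i)$. Then $\mathbb E\Pi_n\le1$, and every stopping time $\sigma\ge1$ of the chain satisfies*

$$s_{\lambda,R}\,\mathbb E[\Pi_\sigma;\sigma<\infty]\le1 .$$

At $\lambda=0$, this gives Ville's inequality for products of independent payoffs.

**Linear Accounts.** Cut the stream into blocks $B_i$ of length $M$, separated by pauses of length $L\ge0$. Let $r$ be a block payoff with values in $(0,R]$ and mean at most one under every null. Its *account* has wealth

$$W_t=s_{\lambda,R}\prod_{B_i\text{ complete by time }t}w_\lambda(r(B_i)),\qquad\lambda=\rho^{L+1}.\tag{2}$$

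A *linear account* uses $r=1+\sum_{i\le M}f(z_i)$, where $f\in\mathcal D$ and $M\min f>-1$. It needs only the score and bounds on the compactly supported function $f$.

**Set Accounts.** For a nonempty finite union $U\subset(\mathbb R^d)^n$ of open rational boxes, let

$$N(U)=\sup\mathbb E\big[\phi(Y_1)\,\mathbb 1_U(Z_1,\dots,Z_n)\,\chi(Y_n)\big]\in(0,1].$$

The supremum is over all null chains and all $\phi,\chi$ of unit $L^2$ norm. A *set account* starts with wealth one and skips a fixed number of observations in $\{0,\dots,n-1\}$. For each consecutive block $B$ of length $n$, it then multiplies its wealth by $\frac14(1+\mathbb 1_U(B)/N(U))$. The score and $\rho$ determine $N(U)$, but we have no closed form for it.

> **Algorithm 1.** Input: $\alpha$ and a list of accounts $W^{(1)},W^{(2)},\dots$, fixed in advance.
> For $t=1,2,\dots$:
> 1. Observe $Z_t$ and compute $\mathcal K_t=\max_{j\le t}W^{(j)}_t/(j(j+1))$.
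> 2. If $\mathcal K_t\ge1/\alpha$, reject and set $\tau=t$.

The rate guaranteed by the marginal is

$$D_\rho(q\|p)=\sup\{\mathbb E_q\psi_\rho(r):\ \mathbb E_pr=1,\ 0<\inf r\le\sup r<\infty\}.$$

**Theorem 2.3.** *Let the list consist of all linear accounts and any number of set accounts.*

1. *The process $\mathcal K$ is valid. Thus $P(\tau<\infty)\le\alpha$ for every $P\in H_0(\rho)$.*
2. *Under $H_1$, almost surely $\tau<\infty$ and*
$$\liminf_{t\to\infty}\frac{\log\mathcal K_t}{t}\ge D_\rho(q\|p)>0.$$
3. *Suppose that all set accounts are listed. Under $H_1$, if $\mathrm{KL}(q\|p)<\infty$ or $\rho=0$, every valid process $\mathcal K'$ satisfies*
$$\liminf_{t\to\infty}\frac{\log\mathcal K_t}{t}\ge\liminf_{t\to\infty}\frac{\log\mathcal K'_t}{t}\qquad Q\text{-a.s.}$$

The competitor $\mathcal K'$ may use both $Q$ and the normalizing constant.

*Proof sketch.* The first two claims rest on Theorem 2.2 and the density of Stein payoffs. For the third, we restart the competitor throughout a long block. This gives a $Q$-typical set whose projections onto long subintervals are unlikely under every null. Compactness lets us replace it by a finite union of boxes $U$, and a filling scheme turns the subinterval bounds into a bound on $N(U)$. Bets on $U$ can then be repeated without pauses, which would cost a constant fraction of the rate. Full proofs are in Appendix A. □

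The next result compares $D_\rho$ with (1) and shows that it cannot be increased.

**Proposition 2.4.**

1. *$D_0(q\|p)=\mathrm{KL}(q\|p)$. If $|f|\le1$, $\mathbb E_pf=0$ and $\mathbb E_qf>0$, then $D_\rho(q\|p)$ is at least $\frac{1-\rho}{1+\rho}$ times the right side of (1).*
2. *Let $\rho>0$ and $q\ll p$. Then $D_\rho(q\|p)=\mathbb E_q\psi_\rho(r_*)$, where $r_*\ge0$ and the constant $c>0$ solve*
$$r_*(1-\rho+\rho r_*)=c\ell,\qquad\mathbb E_pr_*=1.$$
*There is a reversible ergodic chain with marginal $q$ under which every valid process has $\limsup_t t^{-1}\log\mathcal K'_t\le D_\rho(q\|p)$ almost surely.*

## 3. Alternatives Close to the Null

We now evaluate the optimal rate near the null and attain it to first order without set accounts.

### 3.1. Independent Alternatives

Choose $c\in(0,1]$ with $\mathbb E_p\max(\rho,c\ell)=1$, and put

$$J_\rho=\mathbb E_q\log\max(\rho,c\ell).$$

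As shown in Appendix A.2, this is the best rate of an ordinary bettor who never risks more than a fraction $1-\rho$ of the wealth.

**Guarded Accounts.** Take integers $\kappa\ge7$ and $m\ge1$, and take $f\in\mathcal D$ with

$$f\ge-(1-5/\kappa)\min\{1-\rho,\ 1/(\kappa^2m)\}.$$

Set $M=\kappa^4m$, $L=\kappa^3m$, $S_i=\sum_{j\le i}f(z_j)$ and $G=\{\max_{i\le M}|S_i|\le\kappa^{-5}\}$. A *guarded account* is (2) with

$$r=\kappa^{-1}+(1-\kappa^{-1})(1+S_M)\mathbb 1_G.$$

By Lemma A.5, this payoff has null mean at most one. Theorem 2.3 therefore still holds when these accounts are added.

**Theorem 3.1.** *Let the data be i.i.d. from $q\ne p$, with $\mathrm{KL}(q\|p)<\infty$. Almost surely:*

1. *Any given valid process satisfies $\limsup_t t^{-1}\log\mathcal K'_t\le J_\rho$.*
2. *If $\|\ell-1\|_\infty\le\varepsilon$ and all guarded accounts are listed, then $\liminf_t t^{-1}\log\mathcal K_t\ge(1-C\varepsilon^{1/24})J_\rho$, with an absolute constant $C$.*

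When $\varepsilon\le1-\rho$, we have $J_\rho=\mathrm{KL}(q\|p)$. In this range, validity under dependence costs nothing to first order.

### 3.2. Markov Alternatives

Write $\sigma^2(f)=\lim_n n^{-1}\operatorname{Var}_Q\sum_{i\le n}f(Z_i)$ and

$$I_Q=\sup_{f\in L^2(q)\text{ nonconstant}}\frac{(\mathbb E_qf-\mathbb E_pf)^2}{2\sigma^2(f)}.$$

**Theorem 3.2.** *Fix $\rho_1<\rho$ and $\delta<1$. There is $C=C(\rho,\rho_1,\delta)$ with the following property. Let $(Z_t)$ be a stationary $\rho_1$-chain with marginal $q\neq p$, whose kernel satisfies $\mathrm{TV}(A(x,\cdot),A(x',\cdot))\le\delta$ for all $x,x'$. If $\|\ell-1\|_\infty\le\varepsilon\le1/C$, then for every valid $\mathcal K'$, almost surely,*

$$\liminf_t\frac{\log\mathcal K_t}{t}\ge(1-C\varepsilon^{1/3})I_Q,\qquad\limsup_t\frac{\log\mathcal K'_t}{t}\le(1+C\varepsilon)I_Q.$$

*Linear accounts suffice for the first bound.*

The leading term depends on the actual autocorrelation of the data, even when $\rho$ is conservative.

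## 4. Conclusion

Sequential Stein testing extends to Markov nulls with a known spectral gap, and one test attains the optimal growth rate against all ergodic alternatives with finite marginal relative entropy. Some gap bound is necessary, since (4) below limits every rate to $\log(1/\rho)$. The level guarantee is non-asymptotic, while the power guarantees are asymptotic. We make no claim of computational efficiency: a useful account may occur late in the list, and evaluating $N(U)$ efficiently remains open.

## A. Proofs

We write $P_n,Q_n$ for laws of the first $n$ observations. Standard facts about $\lambda$-chains are collected in Appendix A.4.

### A.1. Proofs for Section 2

**Proof of Theorem 2.2.** Put $w_n=w_\lambda(r_n)$, $u_0=1$, and

$$u_n=\mathbb E[\Pi_n\mathbb 1_{\sigma>n}\mid V_n],\qquad v_n=\mathbb E[\Pi_n\mathbb 1_{\sigma=n}\mid V_n],\qquad z_n=u_n+v_n.$$

These variables are bounded, and the Markov property gives $z_n=w_n\mathbb E[u_{n-1}\mid V_n]$. Define the norm

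$$\|u\|_*^2=\lambda\mathbb Eu^2+(1-\lambda)(\mathbb Eu)^2=(\mathbb Eu)^2+\lambda\operatorname{Var}u.$$

Fix $n$. With $0/0=0$, let

$$x^2=\mathbb E[z_n^2/r_n],\qquad y^2=\lambda\mathbb Ez_n^2,\qquad g(a)=\sqrt{y^2+(1-\lambda)a^2}.$$

Cauchy–Schwarz gives $\mathbb Ez_n\le x$, so $\|z_n\|_*\le g(x)$. Since $1/w_n=\lambda+(1-\lambda)/r_n$,

$$g(x)^2=\mathbb E[z_n^2/w_n]=\mathbb E[z_nu_{n-1}]\le\mathbb Ez_n\,\mathbb Eu_{n-1}+\lambda\operatorname{sd}(z_n)\operatorname{sd}(u_{n-1})\le\|z_n\|_*\|u_{n-1}\|_*.$$

Hence $g(x)\le\|u_{n-1}\|_*$. Also $\|u_n\|_*\le g(\mathbb Eu_n)$ and $y^2\le\lambda Rx^2$. If $x>0$, convexity of $g$ yields

$$g(x)-g(\mathbb Eu_n)\ge(x-\mathbb Eu_n)\frac{g(x)-g(0)}x\ge s_{\lambda,R}\,\mathbb Ev_n,$$

because $a\mapsto\sqrt{a+1-\lambda}-\sqrt a$ is decreasing. Therefore

$$\|u_n\|_*+s_{\lambda,R}\,\mathbb Ev_n\le\|u_{n-1}\|_*,$$

which is also true when $x=0$. Summing over $n$ proves the stopped bound. Taking $\sigma=\infty$ gives $\mathbb E\Pi_n\le\|u_n\|_*\le1$. □

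**Proof of Theorem 2.3.**

*Part 1.* The hidden blocks behind (2) form a $\rho^{L+1}$-chain. Theorem 2.2, applied at the first crossing of $1/\alpha$, shows that (2) is valid.

For a set account, let $u_m$ be the conditional mean of its wealth after $m$ blocks, given the last hidden state of block $m$. Set $u_0=1$, and let $Y,Y'$ be the first and last hidden states of block $m$. For $\chi$ of unit norm, the Markov property and the definition of $N(U)$ give

$$\mathbb E[u_m\chi(Y')]=\tfrac14\mathbb E\Big[\mathbb E[u_{m-1}\mid Y]\Big(1+\frac{\mathbb 1_U(B_m)}{N(U)}\Big)\chi(Y')\Big]\le\tfrac12\|u_{m-1}\|_2.$$

The mean wealth after $m$ blocks is thus at most $2^{-m}$. Markov's inequality and a union bound over $m\ge1$ prove validity. A union bound over accounts finishes the proof, since $\sum_j1/(j(j+1))=1$.

*Part 2.* By the ergodic theorem, the linear account with $M=1$ and $L=0$ has rate $\mathbb E_q\psi_\rho(1+f)$. The rate of $\mathcal K$ is at least that of each account. By Lemma A.1, the supremum over $f\in\mathcal D$ with $\min f>-1$ is $D_\rho(q\|p)$. Positivity follows from Proposition 2.4(1) with $f=\mathbb 1_B-p(B)$, where $q(B)>p(B)$.

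*Part 3.* Let $X$ and $X'$ be the lower limits for $\mathcal K$ and $\mathcal K'$. We first show that

$$\gamma>0,\quad \theta:=e^{-\gamma}\ge\rho,\quad Q(X'>\gamma)>0\quad\Longrightarrow\quad X\ge\gamma\ \text{ a.s.}\tag{3}$$

Choose $l_0\ge1$ such that the event $\{\mathcal K'_l\ge\theta^{-l}\text{ for all }l\ge l_0\}$ has positive probability. Fix $\varepsilon\in(0,1/2)$. Let $\Omega_n$ be the set of $z\in(\mathbb R^d)^n$ such that, for each $i\le n$, some integer $s\in[i,i+\varepsilon n]$ satisfies

$$\mathcal K'_l(z_{s+1},\dots,z_{s+l})\ge\theta^{-l}\qquad\text{whenever }l_0\le l\le n-s.$$

By ergodicity, the shifts at which the chosen event occurs have positive limiting density. Their gaps up to time $2n$ are therefore $o(n)$, so $Q_n(\Omega_n)\to1$. For large $n$ with $\varepsilon n\ge l_0$, take a compact $F\subset\Omega_n$ with $Q_n(F)\ge1-\varepsilon$.

Let $F_{ij}$ be the projection of $F$ onto coordinates $i,\dots,j$. Every null satisfies

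$$P\big((Z_i,\dots,Z_j)\in F_{ij}\big)\le n\,\theta^{\,j-i-2\varepsilon n}.$$

This is trivial if $j-i<2\varepsilon n$. Otherwise, take a union bound over $s$ with $l=j-s$, and use validity of $\mathcal K'$ for the shifted null.

Cover $F$ by finitely many small open rational boxes that meet it, and call their union $U$. By Lemma A.2, if the boxes are small enough, the projections of $U$ obey the same bounds with $2n$ in place of the factor $n$. Lemma A.3 then gives

$$N(U)\le2n(n+1)^2\,\theta^{\,n-3-2\varepsilon n}.$$

For each of the $n$ offsets, the frequency of blocks in $U$ converges by Birkhoff's theorem. By ergodicity these limits average to $Q_n(U)$, so one of them is at least $1-\varepsilon$. Consequently

$$X\ge\frac{(1-\varepsilon)\log(1/N(U))-\log4}{n}\quad\text{a.s.}$$

Letting $n\to\infty$ and then $\varepsilon\to0$ proves (3).

Since $X\ge0$, it remains to show that, when $\rho>0$ and $\mathrm{KL}(q\|p)<\infty$,

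$$\limsup_t t^{-1}\log\mathcal K'_t\le\log(1/\rho)\quad\text{a.s.}\tag{4}$$

Fix $n$ and $\varepsilon>0$. Put $\pi=e^{-\varepsilon n}$, and let $\bar q$ be the restriction of $q$ to $\{\ell\le1/\pi\}$, so that $\pi\bar q\le p$. Run a lazy $\rho$-chain whose state consists of a Bernoulli($\pi$) label and an independent path $\omega\sim Q$. At time $t$, output $\omega_t$ if the label is one and $\ell(\omega_t)\le1/\pi$. Otherwise, output a fresh draw from the normalization of $p-\pi\bar q$.

This process belongs to $H_0(\rho)$, and $P_n\ge\pi\rho^nQ_n$ on the event $\{\max_{t\le n}\ell(Z_t)\le e^{\varepsilon n}\}$. Since $\mathbb E_q\log^+\ell<\infty$, Borel–Cantelli shows that this event holds for all large $n$, $Q$-almost surely. Lemma A.4 gives the bound $\log(1/\rho)+\varepsilon$, and (4) follows. □

**Proof of Proposition 2.4.**

*Part 1.* The identity for $D_0$ is the variational formula for relative entropy. For $|x|\le1/2$,

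$$\psi_\rho(1+x)=\int_\rho^1\frac{x\,ds}{1+sx}\ge(1-\rho)x-(1-\rho^2)x^2.$$

Substitute $x=\frac{f}{2(1+\rho)}\big(\frac{\mathbb E_qf}{\mathbb E_qf^2}\wedge1\big)$ and take expectations.

*Part 2.* The root $r_*$ is at most $c\ell/(1-\rho)$. Its mean increases continuously from $0$ to $\infty$ with $c$, so the required $c$ exists. On $\{\ell>0\}$ we have $\ell\psi_\rho'(r_*)=(1-\rho)/c$. Concavity gives

$$\ell\psi_\rho(r)\le\ell\psi_\rho(r_*)+\frac{1-\rho}{c}(r-r_*),$$

and integration shows $D_\rho\le\mathbb E_q\psi_\rho(r_*)$.

For equality, clip $r_*$ to $[1/n,n]$ and normalize. For large $n$, the resulting values of $\psi_\rho$ lie between $\log((r_*\wedge1)/2)$ and $\log(1/\rho)$. The lower bound is $q$-integrable because $c\ell\le r_*$ on $\{r_*\le1\}$. Dominated convergence applies.

Put $h=1-\rho+\rho r_*$ and consider the kernel

$$A(x,dy)=\frac{r_*(y)}{h(x)}\big[\rho\,\delta_x(dy)+(1-\rho)p(dy)\big].$$

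It redraws from $r_*p$ with probability $(1-\rho)/h(x)>0$ and otherwise stays put. It is reversible for $q=r_*hp/c$. Its bounded harmonic functions are constant, so it is ergodic. Its likelihood ratio against the lazy null is

$$\Lambda_n=c^{-1}h(Z_1)h(Z_n)\prod_{i\le n}w_\rho(r_*(Z_i)).$$

The state $Z_n$ is either $Z_1$ or one of the first $n$ independent draws from $r_*p$. Since $\int hr_*\,dp=c<\infty$, we have $h(Z_n)=o(n)$ almost surely. Thus $n^{-1}\log\Lambda_n\to D_\rho$, and Lemma A.4 applies. □

### A.2. Proofs for Section 3

We use $\psi_\lambda(r)\ge\log r-\lambda(r-1)$ and its consequence

$$\psi_\lambda(1+x)\ge(1-\lambda)x-(\tfrac12+\tfrac1\kappa)x^2\qquad(|x|\le1/\kappa,\ \kappa\ge2).\tag{5}$$

**Proof of Theorem 3.1.** Write $J=J_\rho$ and $f_*=\max(\rho,c\ell)-1$. The ratio $\ell/(1+f_*)$ is at most $1/c$, with equality wherever $f_*>\rho-1$. Thus every $f\ge\rho-1$ with $\mathbb E_pf=0$ satisfies

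$$\mathbb E_q\frac{1+f}{1+f_*}\le1+\frac1c\mathbb E_p(f-f_*)=1.\tag{6}$$

By Jensen's inequality, $J$ is the maximum of $\mathbb E_q\log(1+f)$ over such $f$. In particular, $J>0$.

*Part 1.* For $\rho=0$, apply Lemma A.4 to the likelihood ratio. Otherwise, put

$$\zeta=\mathbb E_q(1+f_*)^{-1},\qquad q'=\frac{q}{\zeta(1+f_*)},\qquad\pi=c\zeta=\mathbb E_p\min(c\ell/\rho,1).$$

Then $\pi q'\le p$. Run a lazy $\rho$-chain of Bernoulli($\pi$) labels. Output fresh draws from $q'$ on label one and from the normalization of $p-\pi q'$ on label zero. This is a null process.

Adding the means of $\max(\rho,c\ell)$ and $\min(\rho,c\ell)$ gives $c=1-\rho(1-\pi)$. Label one persists with probability $b=1-(1-\rho)(1-\pi)$. Expanding the product shows $cb\ge\pi$, so $b\ge\zeta$. Hence

$$P_n\ge\pi b^n(q')^{\otimes n}\ge\pi\prod_{i\le n}(1+f_*(z_i))^{-1}q^{\otimes n}.$$

Apply the strong law and Lemma A.4.

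*Part 2.* Let $\kappa=\lfloor\varepsilon^{-1/24}\rfloor$. By enlarging $C$, we may assume $\kappa\ge7$. Put $\beta=\min(1-\rho,2\varepsilon)$. Since $(1+\varepsilon)^{-1}\le c\le1$, we have $-\beta\le f_*\le\varepsilon$.

Let $\mu=\mathbb E_qf_*$ and $v=\mathbb E_qf_*^2$. For $|x|\le1/10$, we have $\log(1+x)+(1+x)^{-1}-1\ge x^2/3$. Together with (6) at $f=0$ and Taylor's formula, this gives

$$v\le3J,\qquad J\le\mu\le4J,\qquad\mu-v/2\ge(1-2\varepsilon)J.$$

Also $\mathbb E_pf_*^2\le\varepsilon\beta$, $\mathbb E_p|f_*|\le2\beta$ and $\mu=\mathbb E_p[(\ell-1)f_*]$. Thus $v,\mu\le2\varepsilon\beta$.

Lemma A.1, applied to $(1-5/\kappa)f_*$, gives $f\in\mathcal D$ with

$$-(1-5/\kappa)\beta\le f\le\varepsilon,\qquad(1-6/\kappa)\mu\le\mathbb E_qf\le\mu,\qquad\mathbb E_qf^2\le v.$$

Use its guarded account with $m=\lfloor1/(\kappa^2\beta)\rfloor\ge1$. Then $M\mu,Mv\le2\varepsilon\kappa^2\le1$ and $\lambda\le e^{-\kappa/2}\le1/\kappa$. Doob's $L^4$ inequality gives

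$$\mathbb E\max_{i\le M}|S_i|^4\le C(M^2v^2+M\varepsilon^2v+M^4\mu^4)\le C\varepsilon\kappa^2MJ.$$

Therefore both $Q(G^c)$ and $\mathbb E[|S_M|;G^c]$ are at most $C\varepsilon\kappa^{22}MJ\le CMJ/\kappa^2$.

On $G$, apply (5) with $x=(1-1/\kappa)S_M$. On $G^c$, use $\psi_\lambda(r)\ge-\log\kappa$. Since $\mathbb ES_M^2\le Mv+M^2\mu^2$,

$$\mathbb E\psi_\lambda(r)\ge M(\mu-v/2-CJ/\kappa)\ge MJ(1-C'/\kappa).$$

The blocks are i.i.d., and each uses $M(1+1/\kappa)$ observations including its pause. The strong law completes the proof. □

**Proof of Theorem 3.2.** Inner products and adjoints are in $L^2(q)$. Write $p=(1-v)q$, so that $\mathbb E_qv=0$ and $\|v\|_\infty\le2\varepsilon$. The operator $A$ contracts essential oscillation by the factor $\delta$, and $A^*$ does not increase it. Thus

$$b=\sum_{j\ge0}(A^*A)^j(v-A^*v)$$

is centered, satisfies $\|b\|_\infty\le C\varepsilon$, and solves $(I-A^*A)b=(I-A^*)v$.

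Every centered $f\in L^2(q)$ equals $(I-A)u$ for a centered $u$, and

$$\sum_{i\le M}f(Z_i)=\sum_{i\le M}\big(u(Z_{i+1})-Au(Z_i)\big)+u(Z_1)-u(Z_{M+1}).\tag{7}$$

The sum on the right is a martingale, so $\sigma^2(f)=\langle u,(I-A^*A)u\rangle$. Moreover, $\mathbb E_qf-\mathbb E_pf=\langle v,f\rangle=\langle b,(I-A^*A)u\rangle$. Cauchy–Schwarz, with equality at $u=b$, gives

$$2I_Q=\langle b,(I-A^*A)b\rangle.$$

In particular, $\|b\|_2^2\le CI_Q$ and $I_Q\le C\varepsilon^2$.

*Lower bound.* The function $f_0=(I-A)b+2I_Q$ has $\mathbb E_pf_0=0$, $\mathbb E_qf_0=2I_Q$ and $\|f_0\|_\infty\le C_1\varepsilon$. Take $\kappa=\lfloor(C_1\varepsilon)^{-1/3}\rfloor\ge2$, $M=\kappa^2$ and $L=\kappa$. The block sum $S$ of $f_0$ satisfies $|S|\le1/\kappa$, and $\lambda\le C/\kappa$. By (7),

$$\mathbb ES^2\le\big(\sqrt{2MI_Q}+2\|b\|_2\big)^2+4M^2I_Q^2\le2MI_Q(1+C/\kappa).$$

Hence (5) gives $\mathbb E\psi_\lambda(1+S)\ge MI_Q(1-C/\kappa)$. By Lemma A.1, payoffs in $\mathcal D$ with the same uniform bound approach this expectation. The chain is mixing, so its blocks are ergodic. Dividing by $M+L$ proves the first claim.

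*Upper bound.* Put $\Delta(x,y)=b(y)-Ab(x)$. By the equation for $b$, the probability measure

$$\big(1-v(x)-\Delta(x,y)\big)\,q(dx)A(x,dy)$$

has both marginals equal to $p$. Its density with respect to $Q_2$ is $1+O(\varepsilon)$. Functions with $p$-mean zero and unit $L^2(p)$ norm have $q$-mean $O(\varepsilon)$ and $L^2(q)$ norm $1+O(\varepsilon)$. Their correlation under this measure is therefore at most $\rho_1+C\varepsilon\le\rho$.

The corresponding stationary chain is thus a null, with kernel $(1-\Delta/(1-v))A$. Under $Q$, the variable $\Delta(Z_1,Z_2)$ has conditional mean zero given $Z_1$ and second moment $2I_Q$. The log-likelihood ratio therefore grows at rate

$$-\mathbb E\log\big(1-\Delta/(1-v)\big)\le(1+C\varepsilon)I_Q.$$

Apply Lemma A.4. □

### A.3. Supporting Lemmas

**Lemma A.1 (Density).** *Let $q$ be any probability measure. If $\mathbb E_pf=0$ and $-a\le f\le b$ with $a,b>0$, then $f$ is an $L^1(p+q)$ limit of members of $\mathcal D$ with values in $[-a,b]$.*

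*Proof.* Convolution with dilates of $k$, followed by Riemann sums, approximates any $g\in C_c^1$ in $C^1$, with supports in a fixed compact set. The uniform closure of $\mathcal D$ is therefore a linear space containing every such $T_pg$.

Suppose that a finite signed measure $\mu$ annihilates this space. Then $\int p^{-1}\nabla\cdot(pg)\,d\mu=0$, and $pg$ ranges over all $C_c^1$ fields. Thus $\mu/p$ has zero distributional gradient, and $\mu$ is a multiple of $p$. By Hahn–Banach, the closure is $\{\phi\in C_0:\mathbb E_p\phi=0\}$.

Now approximate $f$ in $L^1(p+q)$ by $\phi\in C_c$ with values in $[-a,b]$. Subtract $(\mathbb E_p\phi)\chi$ for a fixed $\chi\in C_c$ with $\mathbb E_p\chi=1$; this change is uniformly small. Approximate the result uniformly from $\mathcal D$, and multiply by a rational number slightly below one to restore the bounds. □

**Lemma A.2 (Compactness).** *Let $F\subset(\mathbb R^d)^n$ be compact, with closed $\eta$-neighborhood $F^\eta$. Then $\sup_PP_n(F^\eta)\to\sup_PP_n(F)$ as $\eta\downarrow0$, where $P$ ranges over $H_0(\rho)$.*

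*Proof.* Let $\mathcal X$ be the one-point compactification of $\mathbb R^d$. Define compact metrizable spaces $\mathcal X_n=\mathcal X$ and $\mathcal X_t=\mathcal X\times\mathcal P(\mathcal X_{t+1})$, using the weak topology on probability measures. For a null chain, put $\Xi_n=Z_n$ and $\Xi_t=(Z_t,\nu_t)$, where $\nu_t=\operatorname{Law}(\Xi_{t+1}\mid Y_t)$.

Each $\Xi_t$ is a function of $Y_t$. Their joint law has three properties:

- $Z_t\sim p$;
- $\mathbb E[\phi(\Xi_1,\dots,\Xi_t)(\chi(\Xi_{t+1})-\nu_t(\chi))]=0$ for continuous $\phi,\chi$;
- the $\rho$-chain inequality holds for continuous functions of $\Xi_t$ and $\Xi_{t+1}$.

These conditions define a closed, hence compact, set of laws. Conversely, the second condition makes $(\Xi_t)$ Markov, and the third extends to $L^2$ by density. Continuing with independent draws from $p$ gives a null. The set of null laws $P_n$ is therefore weakly compact in $\mathcal P(\mathcal X^n)$.

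Take near-maximizers for $F^{1/j}$ and a weak limit point $P_n$. By the portmanteau theorem, $P_n(F^\eta)$ is at least the limit of the suprema, for every $\eta>0$. Let $\eta\downarrow0$. □

**Lemma A.3 (Subinterval bounds).** *Let $\theta\in(0,1)$, $\theta\ge\rho$ and $a\ge1$. Suppose that for all $1\le i\le j\le n$, the projection $U_{ij}$ has probability at most $a\theta^{j-i}$ under every null. Then $N(U)\le(n+1)^2a\theta^{n-3}$.*

*Proof.* It suffices to consider $\phi,\chi\ge0$ of unit norm. Starting from $R_0=\phi(Y_1)$, define

$$m_i=\mathbb ER_{i-1},\qquad \tilde u_i=\mathbb E[R_{i-1}\mid Y_i],\qquad R_i=R_{i-1}(1-m_i/\tilde u_i)_+,\qquad\Phi_i=R_{i-1}-R_i,$$

with $R_i=0$ where $\tilde u_i=0$. Both $R_i$ and $\Phi_i$ are nonnegative functions of $Y_1,\dots,Y_i$.

Let $u_i=\mathbb E[R_i\mid Y_i]=(\tilde u_i-m_i)_+$. For $i\ge2$ we have $\tilde u_i=\mathbb E[u_{i-1}\mid Y_i]$, so $\|u_i\|_2\le\operatorname{sd}(\tilde u_i)\le\theta\|u_{i-1}\|_2$. Since $\|u_1\|_2\le1$ and $m_1\le1$,

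$$\|u_i\|_2\le\theta^{i-1},\qquad\mathbb E[\Phi_i\mid Y_i]\le m_i\le\theta^{i-2}.$$

The same construction in reversed time gives $\chi(Y_n)=\sum_{j\ge i}\Phi'_j+R'_i$ for every $i$. Here $\Phi'_j,R'_j$ are nonnegative functions of $Y_j,\dots,Y_n$, with

$$\mathbb E[\Phi'_j\mid Y_j]\le\theta^{n-j-1},\qquad\mathbb ER'_j\le\theta^{n-j}.$$

Consequently

$$\mathbb E[\phi\,\mathbb 1_U\chi]\le\sum_{i\le j}\mathbb E[\Phi_i\mathbb 1_{U_{ij}}\Phi'_j]+\sum_i\mathbb E[\Phi_iR'_i]+\mathbb E[R_n\chi].$$

Condition on $Y_i,\dots,Y_j$ and use the Markov property. Each term of the first sum is then at most $\theta^{i-2}\cdot a\theta^{j-i}\cdot\theta^{n-j-1}=a\theta^{n-3}$. Conditioning on $Y_i$ bounds each term of the second sum by $\theta^{n-2}$. The last term is at most $\|u_n\|_2\le\theta^{n-1}$. There are at most $(n+1)^2$ terms. □

**Lemma A.4 (Change of measure).** *Suppose that for each $n$ some null satisfies $P_n\ge\Lambda_n^{-1}Q_n$, where $\Lambda_n\in(0,\infty]$ almost surely under $Q$. If $\limsup_n n^{-1}\log\Lambda_n\le\gamma$ almost surely for a constant $\gamma\ge0$, then every valid process has $\limsup_n n^{-1}\log\mathcal K'_n\le\gamma$ almost surely.*

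*Proof.* For $\varepsilon>0$, validity gives $Q(\mathcal K'_n\ge e^{n(\gamma+2\varepsilon)},\ \Lambda_n\le e^{n(\gamma+\varepsilon)})\le e^{-n\varepsilon}$. Apply Borel–Cantelli. □

**Lemma A.5 (Guarded payoffs).** *For a guarded account, every null satisfies $\mathbb E[(1+S_M)\mathbb 1_G]\le1$.*

*Proof.* Put $\eta=\kappa^{-5}$, $a=P(G^c)$ and $\beta=\min\{1-\rho,1/(\kappa^2m)\}$. If $a\ge\eta$, the expectation is at most $(1+\eta)(1-\eta)\le1$. Assume $a<\eta$.

Divide the block into $\kappa^4$ windows of length $m$. Call a window *low* if its sum is below $-2\eta$, and let $b_i$ be the probability that window $i$ is low. No window is low on $G$, so $b_i\le a<1$.

The hidden windows in one residue class modulo $\kappa$ form a $\lambda$-chain with $\lambda=e^{-\beta(\kappa-1)m}$. Apply the fixed-time part of Theorem 2.2 with $r_i=\mathbb 1\{i\text{ is not low}\}/(1-b_i)$. This gives

$$1-a\le\prod_{i\text{ in the class}}\big(1-(1-\lambda)b_i\big).$$

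Taking logarithms and summing over classes yields $(1-\lambda)\sum_ib_i\le\kappa a/(1-1/\kappa)$. Since $1-\lambda\ge\beta m\kappa(1-1/\kappa)^2$,

$$\beta m\sum_ib_i\le a(1-1/\kappa)^{-3}.$$

Finally, $\mathbb ES_M=0$ and $S_M\ge-2/\kappa-(1-5/\kappa)\beta m\cdot\#\{\text{low windows}\}$. Therefore

$$\mathbb E[(1+S_M)\mathbb 1_G]=1-a-\mathbb E[S_M;G^c]\le1-a+\frac{2a}\kappa+\frac{(1-5/\kappa)a}{(1-1/\kappa)^3}\le1,$$

because $1-5/\kappa\le(1-2/\kappa)(1-1/\kappa)^3$. □

### A.4. Auxiliary Results

In a $\lambda$-chain, conditional expectation between neighboring states contracts centered $L^2$ norms by the factor $\lambda$ in both directions. This is the dual form of the definition. By composition, states $l$ steps apart have correlation at most $\lambda^l$.

Conditioning on the facing endpoints shows that blocks separated by $L$ unused steps form a $\lambda^{L+1}$-chain. Shifting, reversing a finite segment, and adjoining independent noise to each state all preserve the $\lambda$-chain property. A lazy chain on any state space is a $\lambda$-chain if its redraw probability is $1-\lambda$, because its operator multiplies centered functions by $\lambda$.
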